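\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\mc}{\textnormal{\textsc{mc}}}
\newcommand{\mcc}{\textnormal{\textsc{mcc}}}
\newcommand{\ra}{\textnormal{\textsc{ra}}}
\newcommand{\med}{\textnormal{\textsc{med}}}
\newcommand{\full}{\textnormal{\textsc{full}}_H}
\newcommand{\rev}{R_{rev}}
\newcommand{\rmax}{R^{d_H,\max}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{obs}{Observation}

\title{A Short Proof of Overlapping Agenda Separability\\ for the Maximal Condorcet and Ranked Agenda Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A judgment aggregation rule satisfies \emph{overlapping agenda separability} if its outcomes can be assembled from its outcomes on two sub-agendas, provided that these sub-agendas interact only through their common issues and that their outcomes agree on those issues. Lang, Slavkovik and Vesic showed that the maximal Condorcet rule and the ranked agenda rule have this property. We give one short proof for both rules. Their outcomes are the consistent sets that block every formula they omit, and blocking is preserved under unions. This gives one of the two required inclusions, and the same inclusion, applied after breaking ties, gives the other. We also give short proofs of the separability results for the five other rules analysed by those authors.
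\end{abstract}

\section{Introduction}

In judgment aggregation, several agents answer logically related yes/no questions, and a rule turns their answers into consistent collective ones. Deciding each question on its own leads to well-known impossibility results \cite{DL07}. Lang, Slavkovik and Vesic \cite{LSV16} asked which rules can at least work on \emph{groups} of questions separately. They defined \emph{agenda separability} for logically independent groups, and the stronger \emph{overlapping agenda separability} for groups that interact only through shared questions.

Their strongest result \cite[Proposition 4]{LSV16} is that the maximal Condorcet rule $\mc$ and the ranked agenda rule $\ra$ satisfy overlapping agenda separability. It is also reported in the lecture notes of Slavkovik \cite{S16}, and we know of no proof other than the original. That proof treats the two rules separately and argues two inclusions for each. For $\ra$ it is a sketch: the tie-breaking order of one sub-agenda is rebuilt to match the other on their overlap, the two orders are merged, and each inclusion is left to an induction comparing the global run of the rule with the two local runs.

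Our proof views both rules as one greedy procedure. A consistent set is an outcome of this procedure exactly when it \emph{blocks} each formula it omits, that is, refutes it by formulas of at least the same priority. A superset blocks at least as much, so a consistent union of local outcomes is a global outcome. When there are no ties the global outcome is unique, and this yields the converse. No orders have to be matched or merged, and the argument works for any cover of the agenda by sub-agendas whose outcomes always have a consistent union.

The description of outcomes that we use is not new in substance. It is the analogue for agendas of the characterization of ranked pairs by ``stacks'', due to Zavist and Tideman \cite{ZT89} (see also Brill and Fischer \cite{BF12}), and the outcomes are the preferred subtheories of Brewka \cite{B89}. Related descriptions by dominance are given by Lamboray \cite{L09} for ranked pairs and by Lang et al.\ \cite{LPSTV17} for $\ra$. Nehring, Pivato and Puppe \cite{NPP14} connect $\mc$ with sequential majority voting. Our contribution is the derivation of overlapping agenda separability from this description, and we prove everything we use.

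Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:as} deals with agenda separability for the five other rules analysed in \cite{LSV16}. Section~\ref{sec:oas} gives the main proof, which does not depend on Section~\ref{sec:as}, and then a single counterexample for four of those rules. Together these sections recover Propositions 2--5 and Corollary 1 of \cite{LSV16}. Section~\ref{sec:disc} compares the proofs.

\section{Preliminaries}\label{sec:prelim}

We work in the framework of \cite{LSV16}. An \emph{agenda} $\A$ is a finite set of contingent propositional formulas, grouped into \emph{issues} $\{\varphi,\neg\varphi\}$ and equipped with a satisfiable constraint $\Gamma$. A set $S$ is \emph{consistent} if $S\cup\{\Gamma\}$ is satisfiable. We write $\J_\A$ for the family of consistent subsets of $\A$ that contain one formula from each issue. Each consistent subset of $\A$ lies in some member of $\J_\A$. A \emph{sub-agenda} is a union of issues, with the same constraint.

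For a \emph{profile} $P=\langle J_1,\dots,J_n\rangle\in\J_\A^n$, let
\[
N(P,\varphi)=|\{i\mid\varphi\in J_i\}|,\qquad m(P)=\{\varphi\in\A\mid N(P,\varphi)>n/2\}.
\]
We call $P$ \emph{majority-consistent} when $m(P)$ is consistent. Given a sub-agenda $\A_k$, we write $P_k=\langle J_1\cap\A_k,\dots,J_n\cap\A_k\rangle$. The distance between $J,J'\in\J_\A$ is $d_H(J,J')=|J\setminus J'|$, and the distance $D_H$ between two profiles is the sum of these distances, agent by agent.

A \emph{rule} $R$ assigns to each agenda $\A$ and each profile $P$ over it a non-empty set $R(P)\subseteq\J_\A$ of \emph{outcomes}. We consider the following rules; see \cite{LPSTV17} for their origins.

\begin{description}
\item[$\mc$, $\mcc$.] The outcomes of $\mc$ are the $J\in\J_\A$ that contain an inclusion-maximal consistent subset of $m(P)$. Those of $\mcc$ are the $J\in\J_\A$ that contain a consistent subset of $m(P)$ of maximum cardinality.

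\item[$\ra$.] To \emph{scan} an agenda along a linear order is to go through its formulas from highest to lowest, keeping a formula exactly when it is consistent with those kept so far. The result is a maximal consistent subset of $\A$, and so belongs to $\J_\A$. The outcomes of $\ra$ are the results of all scans along which $N(P,\cdot)$ is non-increasing.

\item[$\med$, $\rev$.] Given a scoring function $s$, the rule $R_s$ selects the $J\in\J_\A$ maximizing $\sum_{i}\sum_{\varphi\in J}s(J_i,\varphi)$ \cite{D14}. For $\med$, the score $s(J,\varphi)$ is $1$ if $\varphi\in J$ and $0$ otherwise. For $\rev$, it is $\min\{d_H(J,J')\mid J'\in\J_\A,\ \varphi\notin J'\}$.\footnote{If $\Gamma$ entails $\varphi$, we take this score to be $0$. The value does not matter, since $\varphi$ then belongs to every member of $\J_\A$.}

\item[$\full$.] The outcomes are the $J\in\J_\A$ that contain $m(Q)$ for some $Q$ minimizing $D_H(P,Q)$ among majority-consistent profiles.\footnote{Majority-consistency is left implicit in the definition in \cite{LSV16}. It is used in the proofs there and is stated in \cite{LPSTV17}.}

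\item[$\rmax$.] The outcomes are the $J\in\J_\A$ minimizing $\max_i d_H(J_i,J)$.
\end{description}

\section{Agenda Separability}\label{sec:as}

A partition of $\A$ into sub-agendas $\A_1,\A_2$ is \emph{independent} if $J^1\cup J^2$ is consistent for all $J^1\in\J_{\A_1}$ and $J^2\in\J_{\A_2}$.

\begin{definition}[Agenda separability \cite{LSV16}]
A rule $R$ is \emph{agenda separable} if the equality
\begin{equation}\label{eq:sep}
R(P)=\{J^1\cup J^2\mid J^1\in R(P_1),\ J^2\in R(P_2)\}
\end{equation}
holds for all agendas, all their independent partitions and all profiles.
\end{definition}

A scoring function $s$ is \emph{separable} if, for every independent partition, $s(J,\varphi)=s(J\cap\A_k,\varphi)$ whenever $J\in\J_\A$ and $\varphi\in\A_k$. We leave $\mc$ and $\ra$ to the next section.

\begin{proposition}\label{prop:as}
The rules $\mcc$, $\med$, $\rev$ and $\full$ are agenda separable, and so is $R_s$ for every separable $s$. The rule $\rmax$ is not.
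\end{proposition}

\begin{proof}
For an independent partition, taking unions identifies $\J_{\A_1}\times\J_{\A_2}$ with $\J_\A$, and distances add over the two factors. All the positive claims follow from one fact: on a product of non-empty finite sets, the optimizers of $f_1(x_1)+f_2(x_2)$ are the pairs of optimizers of $f_1$ and $f_2$.

\smallskip\noindent$\mcc$. The rule maximizes $|J\cap m(P)|=|J^1\cap m(P_1)|+|J^2\cap m(P_2)|$.

\smallskip\noindent$R_s$, $\med$, $\rev$. For separable $s$, the total score of $J^1\cup J^2$ under $P$ is that of $J^1$ under $P_1$ plus that of $J^2$ under $P_2$. The scoring function of $\med$ is clearly separable. So is that of $\rev$, because a nearest set omitting $\varphi\in\A_k$ leaves the other factor unchanged.

\smallskip\noindent$\full$. The rule minimizes $D_H(P,Q)$ over the pairs $(Q,J)\in\J_\A^n\times\J_\A$ with $m(Q)\subseteq J$, and returns $J$. As $m(Q)=m(Q_1)\cup m(Q_2)$, the set of these pairs is the product of the corresponding sets for $\A_1$ and $\A_2$. Moreover, $D_H(P,Q)=D_H(P_1,Q_1)+D_H(P_2,Q_2)$.

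\smallskip\noindent$\rmax$. Take $\A_1=\{p,\neg p\}$, $\A_2=\{q,\neg q\}$, $\Gamma=\top$ and $P=\langle\{p,q\},\{\neg p,\neg q\}\rangle$. Then $\{p\}$ and $\{q\}$ are outcomes for $P_1$ and $P_2$. Their union is at distance $2$ from the second agent, while $\{p,\neg q\}$ is at distance $1$ from both, so the union is not an outcome for $P$.
\end{proof}

\section{Overlapping Agenda Separability}\label{sec:oas}

Now let $\A=\A_1\cup\A_2$, where the sub-agendas may share issues. Two sets $J^1\in\J_{\A_1}$ and $J^2\in\J_{\A_2}$ \emph{agree} if $J^1\cap\A_2=J^2\cap\A_1$. The sub-agendas form an \emph{independent overlapping decomposition} (IOD) if any two such sets that agree have a consistent union.

\begin{definition}[Overlapping agenda separability \cite{LSV16}]
A rule $R$ satisfies \emph{overlapping agenda separability} (OAS) if \eqref{eq:sep} holds for every IOD of every agenda and every profile $P$ such that each member of $R(P_1)$ agrees with each member of $R(P_2)$.
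\end{definition}

An independent partition is an IOD in which agreement is automatic, so OAS implies agenda separability.

Let $\succsim$ be a weak order on $\A$. We write $G(\A,\succsim)$ for the set of results of scanning $\A$ along $\succsim$, with ties broken in all possible ways. On a sub-agenda we use the restriction of $\succsim$. A set $J$ \emph{blocks} $\varphi$ if
\[
\{\varphi\}\cup\{\psi\in J\mid\psi\succsim\varphi\}\quad\text{is inconsistent.}
\]

\begin{obs}\label{obs:block}
A consistent set $J\subseteq\A$ belongs to $G(\A,\succsim)$ if and only if it blocks every $\varphi\in\A\setminus J$.
\end{obs}

\begin{proof}
A scan discards $\varphi$ only if $\varphi$ is inconsistent with the formulas kept earlier, so its result blocks $\varphi$. Conversely, let $J$ block all that it omits, and scan with the members of $J$ first in each tie. Suppose that exactly the members of $J$ have been kept among the formulas preceding $\varphi$. If $\varphi\in J$, it is kept, since $J$ is consistent. If $\varphi\notin J$, every $\psi\in J$ with $\psi\succsim\varphi$ has already been kept, so $\varphi$ is discarded. The result is therefore $J$.
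\end{proof}

\begin{proposition}\label{prop:glue}
Let $\A$ be the union of sub-agendas $\A_1,\dots,\A_\ell$, let $\succsim$ be any weak order on $\A$, and put
\[
U=\{J^1\cup\dots\cup J^\ell\mid J^k\in G(\A_k,\succsim)\text{ for all }k\}.
\]
\begin{enumerate}
\item[(i)] Every consistent member of $U$ belongs to $G(\A,\succsim)$.
\item[(ii)] If all members of $U$ are consistent, then $G(\A,\succsim)=U$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) A formula omitted by $J^1\cup\dots\cup J^\ell$ lies in some $\A_k\setminus J^k$. By Observation~\ref{obs:block} it is blocked by $J^k$, hence by the union. The same observation puts the union in $G(\A,\succsim)$.

(ii) By (i), $U\subseteq G(\A,\succsim)$. Let $J\in G(\A,\succsim)$, and let $\geq$ be a tie-breaking of $\succsim$ that produces it. Scan each $\A_k$ along $\geq$. The union of the results belongs to $U$, so it is consistent. By (i) applied to the linear order $\geq$, this union belongs to $G(\A,\geq)=\{J\}$. Hence $J\in U$.
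\end{proof}

The theorem of Lang, Slavkovik and Vesic follows by choosing the order.

\begin{corollary}\label{cor:main}
Both $\mc$ and $\ra$ satisfy OAS, and hence agenda separability.
\end{corollary}

\begin{proof}
By definition, $\ra(P)=G(\A,\succsim)$ when $\succsim$ ranks formulas by $N(P,\cdot)$. Also, $\mc(P)=G(\A,\succsim)$ when $\succsim$ has two levels, with $m(P)$ above the rest. Indeed, such a scan begins by keeping a maximal consistent subset of $m(P)$. Conversely, any $J\in\mc(P)$ blocks the omitted formulas of $m(P)$ by maximality, and the other omitted formulas because it contains their opposites.

For either rule, the order defined by $P_k$ is the restriction to $\A_k$ of the order defined by $P$. Under the hypotheses of OAS, all the unions in \eqref{eq:sep} are consistent. Proposition~\ref{prop:glue}(ii) then gives \eqref{eq:sep}.
\end{proof}

This completes the main proof. Among the remaining rules, $\rmax$ fails OAS by Proposition~\ref{prop:as}. One example settles the other four, including $\rev$, for which \cite{LSV16} states the result without proof.

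\begin{proposition}\label{prop:neg}
Each of $\mcc$, $\med$, $\rev$ and $\full$ fails OAS.
\end{proposition}

\begin{proof}
Let $\A_1$ consist of the issues on the atoms $a,b,r,t$, and $\A_2$ of those on $c,d,r,t$. The constraint says that $r\leftrightarrow t$, that exactly one of $a,b,r$ is true, and that exactly one of $c,d,r$ is true.\footnote{To have $\Gamma=\top$ instead, replace $a,b,c,d,t$ by $\neg r\wedge p$, $\neg r\wedge\neg p$, $\neg r\wedge q$, $\neg r\wedge\neg q$, $r\wedge r$.} Naming each judgment set by the atoms it accepts, we have
\[
\J_{\A_1}=\{a,b,rt\},\qquad \J_{\A_2}=\{c,d,rt\},\qquad \J_\A=\{ac,ad,bc,bd,rt\},
\]
so the sub-agendas form an IOD. Let $P=\langle ac,bd,rt\rangle$, shown in Figure~\ref{fig:ex}. For each of the four rules we show that $R(P_1)=\{a,b\}$ and $rt\in R(P)$. By symmetry $R(P_2)=\{c,d\}$. The local outcomes then agree in rejecting $r$ and $t$, and yet \eqref{eq:sep} fails.

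\begin{figure}[ht]
\centering
\begin{tabular}{c|cc|cc|cc}
 & $a$ & $b$ & $r$ & $t$ & $c$ & $d$\\ \hline
$J_1$ & $+$ & $-$ & $-$ & $-$ & $+$ & $-$\\
$J_2$ & $-$ & $+$ & $-$ & $-$ & $-$ & $+$\\
$J_3$ & $-$ & $-$ & $+$ & $+$ & $-$ & $-$\\ \hline
$m(P)$ & $-$ & $-$ & $-$ & $-$ & $-$ & $-$
\end{tabular}
\qquad
\begin{tabular}{c|c|cc}
Profile & Atom $x$ & $W(x)$ & $W(\neg x)$\\ \hline
$P_1$ & $a,b$ & $2$ & $2+3$\\
$P_1$ & $r,t$ & $3$ & $3+3$\\ \hline
$P$ & $a,b,c,d$ & $2$ & $2+4$\\
$P$ & $r,t$ & $4$ & $4+4$
\end{tabular}
\caption{The profile $P$ (left) and the total scores under $\rev$ (right).}
\label{fig:ex}
\end{figure}

On $\A_1$, the sets $a$ and $b$ are at distance $2$ from each other and $3$ from $rt$. On $\A$, two distinct sets are at distance $2$ if they differ by a single exchange of $a$ with $b$ or of $c$ with $d$, and at distance $4$ otherwise.

\smallskip\noindent$\mcc$, $\med$, $\rev$. It is enough to show that, on $P_1$ and on $P$, these rules minimize the number of accepted atoms, since this selects $a$ and $b$ on $\A_1$ and all five sets on $\A$. For $\mcc$ this holds because a majority rejects each atom. For a scoring rule, let $W(\varphi)$ be the sum of the agents' scores for $\varphi$. Accepting an atom $x$ lowers the total score by $W(\neg x)-W(x)$. This loss is the same for all atoms: it is $1$ for $\med$, and for $\rev$ it is $3$ on $P_1$ and $4$ on $P$, by Figure~\ref{fig:ex}.

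\smallskip\noindent$\full$. Neither $P_1$ nor $P_2$ is majority-consistent. The other profiles nearest to $P_1$ are $\langle a,a,rt\rangle$ and $\langle b,b,rt\rangle$, with majority sets $a$ and $b$. Thus $\full(P_1)=\{a,b\}$. A profile at distance less than $4$ from $P$ differs from it by at most one exchange. It therefore leaves $P_1$ or $P_2$ intact and is not majority-consistent. The profile $\langle rt,bd,rt\rangle$ is at distance $4$ and has majority set $rt$, so $rt\in\full(P)$.
\end{proof}

\section{Discussion}\label{sec:disc}

The proof of OAS for $\mc$ and $\ra$ consists of Observation~\ref{obs:block}, Proposition~\ref{prop:glue} and the choice of order in Corollary~\ref{cor:main}. It shares with \cite{LSV16} the idea of restricting a global tie-breaking order to the sub-agendas, and it saves work in three places. First, blocking does not mention tie-breaking, so local outcomes can be united without reconciling the orders that produced them. Second, the reverse inclusion comes from the forward one, so the only induction left is the short one in Observation~\ref{obs:block}. Third, $\mc$ needs no separate gluing argument. The original argument for $\mc$ improves one part of a global outcome while keeping the other part fixed, a step that requires the two parts still to agree on the overlap. Here we only ever unite local outcomes, and their agreement is the hypothesis.

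The proof also shows how little of that hypothesis is needed. For $\mc$ and $\ra$, and for any cover of the agenda by sub-agendas, the global outcomes are exactly the unions of local outcomes if and only if all these unions are consistent. Sufficiency is Proposition~\ref{prop:glue}(ii), and necessity holds because outcomes are consistent. Independence of the decomposition and agreement on the overlap serve only to guarantee this consistency.

\end{document}
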